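# A SHORT PROOF OF C-STATIONARITY FOR OPTIMAL CONTROL OF STATIC PLASTICITY WITH LINEAR KINEMATIC HARDENING AND UNCONSTRAINED LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static elastoplasticity with linear kinematic hardening and the von Mises yield condition is controlled by unconstrained volume and boundary loads. Herzog, Meyer and Wachsmuth showed that the local minimizers of a tracking functional are C-stationary, with multipliers in $L^2$. A direct proof of this theorem is given, which involves neither regularization nor regularity theory. The adjoint displacement is read off from the optimal control. The remaining multipliers are explicit in terms of one function with values in $[0,1]$, and this function is found by separation. The proof applies to bounded Lipschitz domains and to bounded, symmetric, uniformly coercive material tensors. It also yields an additional sign condition, which implies pointwise M-stationarity.

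## 1 Introduction

This paper concerns necessary optimality conditions for the control of static elastoplasticity. For a load $\ell\in V'$, the generalized stress $\Sigma\in\mathcal K\subset S^2$ and the displacement $u\in V$ are determined by the mixed variational inequality

$$
\begin{aligned}
\langle A\Sigma+B^\star u,\;T-\Sigma\rangle&\ge 0\quad\text{for all }T\in\mathcal K,\\
B\Sigma&=\ell .
\end{aligned}\tag{1.1}
$$

Here $\mathcal K$ consists of the stresses which obey the von Mises condition. All notation is explained in Section 1.2.

The solution of (1.1) is in general not a differentiable function of $\ell$, so the usual adjoint calculus is unavailable. Herzog, Meyer and Wachsmuth [2012, Theorem 3.16] proved that locally optimal controls are nevertheless C-stationary, in the terminology of Scheel and Scholtes [2000]. Their proof follows the method of Barbu [1984]. The yield condition is penalized and smoothed, and the smoothed solution map is shown to be differentiable by means of $W^{1,p}$ estimates for nonlinear elasticity. The given minimizer is then approximated by minimizers of smoothed problems, whose multipliers are estimated uniformly. Finally one passes to the limit in products of weakly convergent sequences.

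We prove the same theorem by working at the given minimizer. There are three steps.

1. Once a displacement field is given, the linearized material law and its adjoint can be solved by pointwise linear algebra. The solutions depend affinely on a *switching function* $s:\Omega\to[0,1]$, which interpolates between elastic and plastic response.
2. A Lipschitz estimate for (1.1), together with the density of the loads in $V'$, determines the adjoint displacement $w$. It also shows that, for each test function, the adjoint equilibrium equation holds as an inequality for some $s$.
3. Since $w$ is now fixed, the adjoint equilibrium equation is affine in $s$. The separation theorem provides one $s$ which solves it.

The sign condition of C-stationarity, which is delicate under weak limits, becomes the inequality $s(1-s)\ge0$. The domain need not be regular in the sense of Gröger, and the last step gives pointwise M-stationarity as well. We are not aware of an earlier proof of M-stationarity for this problem. Like the theorem it proves, our argument is restricted to unconstrained controls; see Remark 3.6.

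We turn to related work. The other derivations of C-stationarity in plasticity known to us also regularize. De los Reyes, Herzog and Meyer [2016] apply a Huber-type smoothing to the primal formulation, and Wachsmuth [2016] treats the time-discrete quasistatic problem. Closest to our approach is Herzog, Meyer and Wachsmuth [2013]. There, weak directional differentiability of the solution map leads to B-stationarity, and strong stationarity is obtained for a modified problem with additional controls. Betz and Meyer [2015] sharpen this differentiability result. Our Lemma 3.2 is an elementary substitute for these sensitivity theorems.

Several of our tools are borrowed. The construction of an adjoint state from a dense set of controls goes back to Mignot [1976] and Mignot and Puel [1984]. Coefficients with values in $[0,1]$ appear in the adjoint equations of Christof, Clason, Meyer and Walther [2018]. The separation argument is the one familiar from the subdifferentiation of integral functionals, see Clarke [1983, Section 2.7]. Harder [2021] and Harder and Wachsmuth [2022] derive M-stationarity for other problem classes from convex combinations of multipliers. The test functions $(\tau,-\tau)$ are taken from Herzog et al. [2012], and the parametrization in Lemma 3.2 is that of Minty [1962].

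No theorem from these works is needed below. We use only Korn's inequality, textbook functional analysis, and two classical existence theorems stated in the proof of Lemma 2.2.

The rest of this section fixes the setting. Section 2 treats the plastic multiplier and the stability of (1.1). Sections 3.1–3.3 carry out the three steps above. The main result is Theorem 3.4.

### 1.1. The Optimal Control Problem

The control $q=(f,g)$ consists of a volume force and a boundary traction. The upper-level problem is

$$
\left.\begin{aligned}
\text{Minimize}\quad&J(u,q)=\frac12\|u-u_d\|^2_{L^2(\Omega;\mathbb R^d)}+\frac{\nu_1}2\|f\|^2_{L^2(\Omega;\mathbb R^d)}+\frac{\nu_2}2\|g\|^2_{L^2(\Gamma_N;\mathbb R^d)}\\
\text{s.t.}\quad&q\in U,\quad(\Sigma,u)\text{ solves (1.1) with }\ell=Rq .
\end{aligned}\right\}\tag{P}
$$

We refer to (1.1) as the lower-level problem. Local optimality is understood in the norm of $U$. The state depends continuously on $q$ by Lemma 2.2, so including it in the notion of neighborhood makes no difference.

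### 1.2. Notation and Assumptions

**Function spaces.** Let $\mathbb S$ be the space of symmetric $d\times d$ matrices. The Frobenius products on $\mathbb S$ and $\mathbb S^2$ are written with a colon, and their norms as $|\cdot|$. We set

$$
S=L^2(\Omega;\mathbb S),\quad V=\{v\in H^1(\Omega;\mathbb R^d):v=0\text{ on }\Gamma_D\},\quad U=L^2(\Omega;\mathbb R^d)\times L^2(\Gamma_N;\mathbb R^d).
$$

Brackets $\langle\cdot,\cdot\rangle$ stand for the scalar product of $S^2$ or the pairing of $V'$ with $V$. Functions in $L^2(\Omega;\mathbb R^d)$, such as $u-u_d$, act on $V$ by integration.

**Yield function.** For $\Sigma=(\sigma,\chi)$ let $\mathcal D\Sigma=\sigma^D+\chi^D$, where $\sigma^D=\sigma-\frac1d(\operatorname{trace}\sigma)I$. For trace-free $p$ we have $\mathcal D^\star p=(p,p)$. The yield function and the admissible set are

$$
\phi(\Sigma)=\tfrac12\big(|\mathcal D\Sigma|^2-\tilde\sigma_0^2\big),\qquad\mathcal K=\{\Sigma\in S^2:\phi(\Sigma)\le0\text{ a.e. in }\Omega\}.
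$$

The normal cone at $\Sigma\in\mathcal K$ is

$$
\mathcal N_{\mathcal K}(\Sigma)=\{P\in S^2:\langle P,T-\Sigma\rangle\le0\text{ for all }T\in\mathcal K\}.
$$

Pointwise relations hold almost everywhere, and $\lambda\perp\phi$ means $\lambda\phi=0$.

**Operators.** With $\varepsilon(v)=\frac12(\nabla v+\nabla v^\top)$, define $A:S^2\to S^2$, $B:S^2\to V'$ and $R:U\to V'$ by

$$
A\Sigma=(\mathbb C^{-1}\sigma,\mathbb H^{-1}\chi),\qquad
\langle B\Sigma,v\rangle=-\int_\Omega\sigma:\varepsilon(v)\,dx,\qquad
\langle Rq,v\rangle=-\int_\Omega f\cdot v\,dx-\int_{\Gamma_N}g\cdot v\,d\Gamma .
$$

Thus $B^\star v=(-\varepsilon(v),0)$ and $R^\star v=-(v,v|_{\Gamma_N})$.

**Assumptions.**

1. $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain. The set $\Gamma_D\subset\partial\Omega$ is closed and has positive surface measure, and $\Gamma_N=\partial\Omega\setminus\Gamma_D$.
2. The tensors $\mathbb C^{-1},\mathbb H^{-1}\in L^\infty(\Omega;\mathcal L(\mathbb S,\mathbb S))$ are symmetric and uniformly coercive. Hence $T:A(x)T\ge\alpha|T|^2$ on $\mathbb S^2$ for some $\alpha>0$.
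3. The constants $\tilde\sigma_0,\nu_1,\nu_2$ are positive, and $u_d\in L^2(\Omega;\mathbb R^d)$.

By (1) and Korn's inequality, $\|v\|_V:=\|\varepsilon(v)\|_S$ is equivalent to the $H^1$ norm on $V$. The symmetry in (2) is implicit in Herzog et al. [2012], who use self-adjointness to derive their adjoint equation. Remark 3.5 covers nonsymmetric tensors.

## 2 Optimality Conditions and Stability for the Lower-Level Problem

### 2.1. The Plastic Multiplier

The first line of (1.1) says that $-A\Sigma-B^\star u\in\mathcal N_{\mathcal K}(\Sigma)$. This cone can be computed from the case of equality in the Cauchy–Schwarz inequality.

**Lemma 2.1.** *Let $\Sigma\in\mathcal K$. Then $P\in\mathcal N_{\mathcal K}(\Sigma)$ if and only if $P=\lambda\,\mathcal D^\star\mathcal D\Sigma$ for some $\lambda\in L^2(\Omega)$ with $0\le\lambda\perp\phi(\Sigma)\le0$. The function $\lambda$ is unique.*

*Proof.* Let $P\in\mathcal N_{\mathcal K}(\Sigma)$. Since $\mathcal K+\ker\mathcal D=\mathcal K$, the element $P$ is orthogonal to $\ker\mathcal D$. This kernel contains $(\tau,-\tau)$ and $(\varphi I,0)$ for all $\tau\in S$ and $\varphi\in L^2(\Omega)$. Hence $P=(p,p)$ with a trace-free $p\in S$.

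Put $n=p/|p|$ where $p\ne0$, and $n=0$ elsewhere. The choice $T=(\tilde\sigma_0n,0)\in\mathcal K$ gives

$$
\int_\Omega\big(\tilde\sigma_0|p|-p:\mathcal D\Sigma\big)\,dx\le0 .
$$

The integrand is nonnegative because $|\mathcal D\Sigma|\le\tilde\sigma_0$, so it vanishes. Thus $\mathcal D\Sigma=\tilde\sigma_0n$ wherever $p\ne0$, and $\lambda=|p|/\tilde\sigma_0$ has the required properties.

Conversely, if $P$ has the stated form, then $P:(T-\Sigma)\le\lambda\tilde\sigma_0(|\mathcal DT|-\tilde\sigma_0)\le0$ for all $T\in\mathcal K$. Uniqueness follows from $|P|=\sqrt2\,\tilde\sigma_0\lambda$. □

Consequently, (1.1) holds if and only if there is a (unique) $\lambda\in L^2(\Omega)$ with

$$
A\Sigma+\lambda\,\mathcal D^\star\mathcal D\Sigma+B^\star u=0,\qquad B\Sigma=\ell,\qquad0\le\lambda\perp\phi(\Sigma)\le0.\tag{2.1}
$$

### 2.2. Stability and Solvability

We need the usual Lipschitz estimate in a form which allows for a residual in the material law.

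**Lemma 2.2.** *There is a constant $L$ such that, whenever $\Sigma_i\in\mathcal K$, $u_i\in V$ and $E_i\in A\Sigma_i+B^\star u_i+\mathcal N_{\mathcal K}(\Sigma_i)$ for $i=1,2$,*

$$
\|\Sigma_1-\Sigma_2\|_{S^2}+\|u_1-u_2\|_V\le L\big(\|E_1-E_2\|_{S^2}+\|B\Sigma_1-B\Sigma_2\|_{V'}\big).\tag{2.2}
$$

*Moreover, (1.1) has exactly one solution for each $\ell\in V'$.*

*Proof.* Denoting differences by $\delta$, we have $A\,\delta\Sigma+B^\star\delta u+\delta P=\delta E$ with $P_i\in\mathcal N_{\mathcal K}(\Sigma_i)$. Here $\delta P$ is orthogonal to $\ker\mathcal D$, and $\langle\delta P,\delta\Sigma\rangle\ge0$. Testing with $(-\varepsilon(\delta u),\varepsilon(\delta u))\in\ker\mathcal D$ and with $\delta\Sigma$ gives

$$
\begin{aligned}
\|\delta u\|_V&\le\sqrt2\,\big(\|A\|\,\|\delta\Sigma\|_{S^2}+\|\delta E\|_{S^2}\big),\\
\alpha\|\delta\Sigma\|_{S^2}^2&\le\langle\delta E,\delta\Sigma\rangle-\langle B\,\delta\Sigma,\delta u\rangle .
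\end{aligned}\tag{2.3}
$$

Inserting the first estimate into the second and applying Young's inequality proves (2.2).

By the Lions–Stampacchia theorem, a variational inequality with a bounded coercive linear operator on a nonempty closed convex subset of a Hilbert space has a unique solution. So for each $u\in V$ the first line of (1.1) defines $\Sigma(u)\in\mathcal K$. By (2.3) with $\delta E=0$, the map $u\mapsto-B\Sigma(u)$ is Lipschitz continuous and strongly monotone. By Zarantonello's theorem, every such map from a Hilbert space to its dual is bijective. □

## 3 Optimality Conditions for the Upper-Level Problem

Throughout this section, $q=(f,g)$ is a local minimizer of (P), and $(\Sigma,u,\lambda)$ solves (2.1) with $\ell=Rq$. We split $\Omega$ into the inactive, strongly active and biactive sets

$$
\mathcal I=\{\phi(\Sigma)<0\},\qquad\mathcal A_+=\{\lambda>0\},\qquad\mathcal B=\{\lambda=\phi(\Sigma)=0\}.
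$$

On the active set $\mathcal A=\mathcal A_+\cup\mathcal B$ we have $|\mathcal D\Sigma|=\tilde\sigma_0$.

### 3.1. The Linearized Material Law

Define pointwise

$$
M=A+\lambda\,\mathcal D^\star\mathcal D,\qquad N=\mathcal D^\star\mathcal D\Sigma,\qquad m=N:M^{-1}N .
$$

The map $M(x)$ is symmetric and coercive on $\mathbb S^2$ with constant $\alpha$. Therefore $M^{-1}$, $N$ and $m$ are bounded measurable functions, even if $\lambda$ is unbounded, and $m>0$ on $\mathcal A$. The set of switching functions is

$$
\mathcal X=\{s\in L^\infty(\Omega):0\le s\le1,\ \ s=0\text{ on }\mathcal I,\ \ s=1\text{ on }\mathcal A_+\}.
$$

For $v\in V$ and $s\in\mathcal X$ we put

$$
r_v=\begin{cases}-\dfrac{N:M^{-1}B^\star v}{m}&\text{on }\mathcal A,\\[1ex]0&\text{on }\mathcal I,\end{cases}
\qquad\quad T_s(v)=-M^{-1}\big(B^\star v+s\,r_vN\big).\tag{3.1}
$$

This formula will supply both the variations of the stress and the adjoint stress.

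**Lemma 3.1.** *Let $v,w\in V$ and $s\in\mathcal X$. Then $T=T_s(v)$ and $\kappa=s\,r_v$ satisfy*

$$
AT+\lambda\,\mathcal D^\star\mathcal DT+\kappa\,\mathcal D^\star\mathcal D\Sigma+B^\star v=0,\tag{3.2}
$$

$$
\mathcal D\Sigma:\mathcal DT=(1-s)\,m\,r_v\quad\text{on }\mathcal A,\tag{3.3}
$$

$$
\lambda\,\mathcal D\Sigma:\mathcal DT=0,\qquad\kappa\,\phi(\Sigma)=0,\qquad\kappa\,\mathcal D\Sigma:\mathcal DT\ge0.\tag{3.4}
$$

*Moreover, $T\in S^2$, $\lambda\,\mathcal DT\in S$, $\kappa,r_v\in L^2(\Omega)$, and*

$$
\langle BT_s(v),w\rangle=\int_\Omega\big(s\,m\,r_vr_w-B^\star w:M^{-1}B^\star v\big)\,dx=\langle BT_s(w),v\rangle.\tag{3.5}
$$

*Proof.* Applying $M$ to the definition of $T$ gives (3.2), and taking the product with $N$ gives (3.3). The equalities in (3.4) hold because $s=1$ on $\mathcal A_+$ and $s=0$ on $\mathcal I$. The inequality is trivial on $\mathcal I$, and on $\mathcal A$ it reads $s(1-s)\,m\,r_v^2\ge0$.

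Multiplying (3.2) pointwise by $T$ and using (3.4), we get $\alpha|T|\le|\varepsilon(v)|$. Hence $T\in S^2$. By (3.4), the second and third terms of (3.2) are pointwise orthogonal, so

$$
2\,|\lambda\,\mathcal DT|^2+2\,\tilde\sigma_0^2\kappa^2=|AT+B^\star v|^2\in L^1(\Omega).
$$

Thus $\lambda\,\mathcal DT\in S$ and $\kappa\in L^2(\Omega)$. Taking for $s$ the indicator function of $\mathcal A$ shows $r_v\in L^2(\Omega)$.

Finally, the symmetry of $M$ gives $-B^\star w:M^{-1}N=m\,r_w$ on $\mathcal A$. Multiplying the definition of $T$ by $B^\star w$ and integrating yields the first equality in (3.5). The second follows since the integral is symmetric in $v$ and $w$. □

### 3.2. The Adjoint Displacement

The switching function that describes the actual response of the material to a displacement increment $v\in V$ is

$$
s_v=\text{indicator function of }\mathcal A_+\cup\{r_v>0\}.
$$

It belongs to $\mathcal X$. The next lemma makes this interpretation precise.

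**Lemma 3.2.** *Let $v\in V$ and $h\in U$, and let $u_t$ be the displacement belonging to the control $q+th$. Then*

$$
\|u_t-u-tv\|_V\le L\,t\,\|Rh-BT_{s_v}(v)\|_{V'}+o(t)\qquad\text{as }t\searrow0.
$$

*Proof.* We construct a stress which, together with $u+tv$, satisfies the material law up to $o(t)$. Write $T=T_{s_v}(v)$ and $\kappa=s_vr_v$. By (3.3),

$$
\kappa=\max\{0,r_v\},\qquad\mathcal D\Sigma:\mathcal DT=m\min\{0,r_v\}\qquad\text{on }\mathcal B.\tag{3.6}
$$

The projection of $\mathbb S$ onto its closed ball of radius $\tilde\sigma_0$ is the nonexpansive map

$$
\pi(z)=\frac z{1+\Lambda(z)},\qquad\text{where }\Lambda(z)=\max\{0,|z|/\tilde\sigma_0-1\}.
$$

Consider the trace-free functions

$$
y=(1+\lambda)\,\mathcal DT+\kappa\,\mathcal D\Sigma,\qquad z_t=(1+\lambda)\,\mathcal D\Sigma+t\,y .
$$

They belong to $S$ by Lemma 3.1, and we have $\Lambda(z_0)=\lambda$ and $\pi(z_0)=\mathcal D\Sigma$.

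We claim that, pointwise, the right derivative of $\Lambda(z_t)$ at $t=0$ equals $\kappa$. On $\mathcal I$ both vanish, since $|z_0|<\tilde\sigma_0$. On $\mathcal A$,

$$
\frac{d}{dt}\Big|_{t=0}\frac{|z_t|}{\tilde\sigma_0}=\frac{\mathcal D\Sigma:y}{\tilde\sigma_0^2}=\kappa+\frac{1+\lambda}{\tilde\sigma_0^2}\,\mathcal D\Sigma:\mathcal DT .
$$

On $\mathcal A_+$ this expression is the derivative of $\Lambda(z_t)$, and it equals $\kappa$ by (3.4). On $\mathcal B$ the right derivative of $\Lambda(z_t)$ is the positive part of this expression, which equals $\kappa$ by (3.6). This proves the claim.

By the quotient rule, $\pi(z_t)$ has the right derivative $(y-\kappa\,\mathcal D\Sigma)/(1+\lambda)=\mathcal DT$ at $t=0$. The trace-free remainder

$$
e_t=\pi(z_t)-\mathcal D\Sigma-t\,\mathcal DT
$$

satisfies $|e_t|\le t\,(|y|+|\mathcal DT|)$. Dominated convergence therefore gives $\|e_t\|_S=o(t)$.

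Now set $\widehat\Sigma_t=\Sigma+tT+(0,e_t)$. Then $\mathcal D\widehat\Sigma_t=\pi(z_t)$. Hence $\widehat\Sigma_t\in\mathcal K$, and $\phi(\widehat\Sigma_t)=0$ wherever $\Lambda(z_t)>0$. By Lemma 2.1, the cone $\mathcal N_{\mathcal K}(\widehat\Sigma_t)$ contains

$$
\widehat P_t:=\Lambda(z_t)\,\mathcal D^\star\pi(z_t)=\mathcal D^\star\big(z_t-\pi(z_t)\big)=\mathcal D^\star\big(\lambda\,\mathcal D\Sigma+t(\lambda\,\mathcal DT+\kappa\,\mathcal D\Sigma)-e_t\big).
$$

From (2.1) and (3.2) we obtain

$$
A\widehat\Sigma_t+B^\star(u+tv)+\widehat P_t=A(0,e_t)-\mathcal D^\star e_t,\qquad B\widehat\Sigma_t=Rq+t\,BT .
$$

The residual in the first equation is $o(t)$ in $S^2$. The assertion follows from (2.2), applied to $(\widehat\Sigma_t,u+tv)$ and the solution of (1.1) with $\ell=Rq+t\,Rh$. □

Note that $v$ and $h$ are independent of each other in Lemma 3.2. For this reason no linearized boundary value problem has to be solved.

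**Proposition 3.3.** *There exists $w\in V$ such that $(\nu_1f,\nu_2g)=R^\star w$ and*

$$
\langle u-u_d,v\rangle+\langle BT_{s_v}(v),w\rangle\ge0\qquad\text{for all }v\in V.\tag{3.7}
$$

*Proof.* Put $k=(\nu_1f,\nu_2g)$, and let $v$, $h$, $u_t$ be as in Lemma 3.2. Since $\|u_t-u\|_V=O(t)$, local optimality gives, for small $t>0$,

$$
0\le J(u_t,q+th)-J(u,q)=\langle u-u_d,u_t-u\rangle+t\,(k,h)_U+O(t^2).
$$

We divide by $t$ and use Lemma 3.2. With $C=L\|u-u_d\|_{V'}$, this yields

$$
0\le\langle u-u_d,v\rangle+(k,h)_U+C\,\|Rh-BT_{s_v}(v)\|_{V'}\qquad\text{for all }v\in V,\ h\in U.\tag{3.8}
$$

Taking $v=0$ and $\pm h$ shows $|(k,h)_U|\le C\|Rh\|_{V'}$. Thus $Rh\mapsto(k,h)_U$ is a well-defined bounded linear functional on the range of $R$. This range is dense in $V'$ because $R^\star$ is injective. The functional therefore extends to an element $w\in V''=V$, and $(k,h)_U=\langle Rh,w\rangle$ for all $h$ means that $k=R^\star w$.

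To obtain (3.7), fix $v$ and let $Rh$ tend to $BT_{s_v}(v)$ in (3.8). □

### 3.3. Separation and C-Stationarity

The C-stationarity system of Herzog et al. [2012, (3.3)–(3.6)] consists of the state system (2.1) with $\ell=R(f,g)$, the adjoint equations

$$
A\Upsilon+\lambda\,\mathcal D^\star\mathcal D\Upsilon+\theta\,\mathcal D^\star\mathcal D\Sigma+B^\star w=0,\tag{3.9a}
$$

$$
B\Upsilon=-(u-u_d),\tag{3.9b}
$$

the gradient equation

$$
(\nu_1f,\nu_2g)-R^\star w=0,\tag{3.10}
$$

and the pointwise conditions

$$
\mu=\mathcal D\Sigma:\mathcal D\Upsilon,\qquad\mu\,\lambda=0,\qquad\theta\,\phi(\Sigma)=0,\qquad\theta\,\mu\ge0\qquad\text{a.e. in }\Omega.\tag{3.11}
$$

**Theorem 3.4.** *Under the assumptions of Section 1.2, let $(f,g)$ be a local minimizer of (P), with state $(\Sigma,u)$ and plastic multiplier $\lambda$. Then (2.1) holds with $\ell=R(f,g)$, and (3.9)–(3.11) hold for some $(\Upsilon,w)\in S^2\times V$ and $\theta,\mu\in L^2(\Omega)$.*

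*These multipliers can be chosen with $\theta\ge0$ a.e. on $\mathcal B$. They then satisfy the M-stationarity condition*

$$
\theta\,\mu=0\quad\text{or}\quad(\theta>0\text{ and }\mu>0)\qquad\text{a.e. on }\mathcal B.\tag{3.12}
$$

*Proof.* The state system was established in Section 2.1. Take $w$ from Proposition 3.3, so that (3.10) holds. By Lemma 3.1, for *every* $s\in\mathcal X$ the functions

$$
\Upsilon=T_s(w)\in S^2,\qquad\theta=s\,r_w\in L^2(\Omega),\qquad\mu=\mathcal D\Sigma:\mathcal D\Upsilon\in L^2(\Omega)
$$

satisfy (3.9a) and (3.11). Let $\mathcal B_-=\mathcal B\cap\{r_w<0\}$ and

$$
\mathcal X_0=\{s\in\mathcal X:s=0\text{ on }\mathcal B_-\}.
$$

For $s\in\mathcal X_0$ we also have $\theta\ge0$ on $\mathcal B$, and together with $\theta\mu\ge0$ this gives (3.12). It remains to find $s\in\mathcal X_0$ for which (3.9b) holds. In other words, we must show that

$$
0\in\mathcal C:=\{u-u_d+BT_s(w):s\in\mathcal X_0\}\subset V'.
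$$

The set $\mathcal X_0$ is a nonempty order interval in $L^\infty(\Omega)$, so it is convex and weak-$*$ compact. The map $s\mapsto BT_s(w)$ is affine. It is weak-$*$ to weak continuous by (3.5), since $m\,r_vr_w\in L^1(\Omega)$ for each $v\in V$. Hence $\mathcal C$ is convex and weakly compact.

Suppose that $0\notin\mathcal C$. The separation theorem then yields $v\in V$ with

$$
\langle u-u_d,v\rangle+\langle BT_s(w),v\rangle<0\qquad\text{for all }s\in\mathcal X_0 .
$$

Choose $s=0$ on $\mathcal B_-$ and $s=s_v$ elsewhere, so that $s\in\mathcal X_0$. On $\mathcal B_-$ we have $s_v\,m\,r_vr_w=m\max\{0,r_v\}\,r_w\le0$. Therefore (3.5) and (3.7) give

$$
\langle u-u_d,v\rangle+\langle BT_s(w),v\rangle\ \ge\ \langle u-u_d,v\rangle+\langle BT_{s_v}(v),w\rangle\ \ge\ 0,
$$

a contradiction. □

**Remark 3.5.** The symmetry of $\mathbb C^{-1}$ and $\mathbb H^{-1}$ was used only for (3.5). Without it, keep (3.1) for the direction $v$, but define $r_w$ and $T_s(w)$ with $M^\top$ in place of $M$. The function $m$ is unchanged, and both equalities in (3.5) follow directly from these definitions. Theorem 3.4 then holds with $A^\star$ in place of $A$ in (3.9a).

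**Remark 3.6.** Proposition 3.3 uses that the admissible load variations form a dense subspace of $V'$, as they do in (P). The argument does not cover variants of (P) with control constraints or with boundary control only. Regularization does not rely on this density, and it also provides a numerical method.
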